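\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gen}{\mathrm{g}}
\title{\textbf{The Max-Information of Differentially Private SGD}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove sharp high-probability bounds on the information that differentially private SGD (DP-SGD) reveals about an i.i.d.\ sample of size $n$. At every integer order, its worst-case Sibson information is exactly $n$ times the R\'enyi divergence due to a single example. Its $\delta$-approximate max-information is at most $(\sqrt{n\rho}+\sqrt{\ln(1/\delta)})^2$ whenever $n\rho\ge\ln(1/\delta)$, where $\rho$ is an explicit privacy parameter that accounts for subsampling. The constants are optimal for fixed batches, and the leading constant is optimal for Poisson sampling as the sampling rate tends to zero. For more than one pass over the data, the best earlier bound has order $n\rho\ln(1/\delta)$. We show that privacy alone cannot give a better order, since adaptive Gaussian mechanisms whose queries are not sums over the examples attain it. The upper bounds take the form of an information exponential inequality, and yield PAC-Bayesian bounds for priors trained by DP-SGD.
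\end{abstract}

\tableofcontents

\section{Introduction}
When an algorithm reveals little about its input, its output can be analyzed almost as if it had been chosen before the data were drawn. Approximate max-information measures the price of doing so \cite{dwork}. It is used to correct $p$-values after selection \cite{rogers}, to learn PAC-Bayesian priors from the training sample \cite{dr,bm}, and to relate privacy to replicability \cite{stable}. These applications need a good bound for the algorithm that is actually run, which in private deep learning is usually DP-SGD \cite{abadi}.

Let $S=(Z_1,\ldots,Z_n)$ be drawn i.i.d.\ from a distribution $\mu$ on $\cZ$, and let $Y$ be the output of a randomized algorithm on $S$. The \emph{$\delta$-approximate max-information} $I_\infty^\delta(S;Y)$ is the least $C$ such that $P_{SY}(\cO)\le e^C(P_S\otimes P_Y)(\cO)+\delta$ for all events $\cO$. For a pure $\epsilon$-differentially private algorithm, Dwork et al.\ \cite{dwork} proved
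\begin{align}\label{eq:pure}
I_\infty^\delta(S;Y)\le \frac{n\epsilon^2}{2}+\epsilon\sqrt{\frac n2\ln\frac2\delta}.
\end{align}
The leading term of \eqref{eq:pure} does not depend on $\delta$, so high confidence costs little.

DP-SGD does not satisfy pure privacy. The extension of \eqref{eq:pure} to weaker notions began with Rogers et al.\ \cite{rogers}. Lampert, Cairney-Leeming and Zakerinia \cite{lampert} identify it as a central open question, and give the best bounds that we know of. For an algorithm with R\'enyi privacy $\epsilon$ at order $\alpha$ under replacement of one example, they show \cite[Theorem 2]{lampert}
\begin{align}\label{eq:lampert}
I_\infty^\delta(S;Y)\le\min\left\{n\epsilon+\frac{n\ln\frac1\delta}{\alpha-1},\;\; v+2\sqrt{v\ln\tfrac2\delta}+\frac{\ln\frac2\delta}{\alpha-1}\right\},\qquad v=\frac n8\left(\epsilon+\frac{\ln\frac8\delta}{\alpha-1}\right)^2.
\end{align}
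Consider $k$ passes of DP-SGD with fixed batches and noise multiplier $\sigma$, and put $\rho=k/(2\sigma^2)$, so that $\epsilon=4\alpha\rho$. If $\rho\ln\frac1\delta\le1$, the right side of \eqref{eq:lampert} is at least $2n\rho\ln\frac1\delta$ for every $\alpha$. The mutual information, in contrast, is at most $n\rho$. A direct analysis avoids the logarithmic factor for a single pass over small disjoint batches \cite[Theorem 4]{lampert}, where each step sees fresh data. This leaves open whether DP-SGD obeys a bound of the form \eqref{eq:pure} when it reuses its data, and what the best such bound is.

Our upper bounds are similar in form to Zhang's information exponential inequality (IEI) \cite{zhang}, which Banerjee and Mont\'ufar \cite{bm} showed to be a common source of PAC-Bayesian and mutual information bounds. The IEI normalizes an exponential tilt by its exact exponential moment, and yields bounds in which $\ln\frac1\delta$ is paid once, additively. In \cite{bm}, private priors are handled afterwards by an appeal to \eqref{eq:pure}. We analyze the private algorithm itself. Tilting DP-SGD by an integer power of the likelihood ratio of one example, and normalizing, produces another run of DP-SGD on the remaining examples. This permits an induction over the examples instead of the iterations.

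\paragraph{Summary of contributions.}
Theorem~\ref{thm:main} gives an exponential inequality for a class of algorithms that see the sample through a sum. Theorem~\ref{thm:sgd} applies it to DP-SGD, and Corollary~\ref{cor:maxinfo} gives the bound of the form \eqref{eq:pure}. Proposition~\ref{prop:gibbs} treats repeated Gibbs sampling. Corollaries~\ref{cor:prior} and~\ref{cor:single} are the resulting PAC-Bayesian and single-draw generalization bounds. Theorem~\ref{thm:lower} and Proposition~\ref{prop:constants} give the lower bounds for DP-SGD. Theorem~\ref{thm:sep} shows that the factor $\ln\frac1\delta$ in \eqref{eq:lampert} is necessary for general compositions of Gaussian mechanisms.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\alpha>1$, $\lambda:=1-1/\alpha$, and $\delta\in(0,1)$. We write $D$ for the KL divergence, and
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q\Big[\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^\alpha\Big],\qquad D^\delta_\infty(P\|Q)=\ln\sup_{\cO:\,P(\cO)>\delta}\frac{P(\cO)-\delta}{Q(\cO)}.$$
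Thus $I^\delta_\infty(S;Y)=D_\infty^\delta(P_{SY}\|P_S\otimes P_Y)$. If $Y$ has density $p(y|s)$ given $S=s$, \emph{Sibson's information} \cite{sibson} is
$$I_\alpha(S;Y)=\frac1\lambda\ln\int\big(\E_S[p(y|S)^\alpha]\big)^{1/\alpha}\dd y.$$
It is an upper bound on the mutual information $I(S;Y)$.

For a loss $\ell\colon\cW\times\cZ\to[0,\infty)$, let $L_\mu(w)=\E_\mu[\ell(w,Z)]$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. The generalization error is $\gen(w,S)=L_\mu(w)-L_S(w)$. For $\beta>0$, the \emph{annealed expectation} of the loss is $M_\beta(w)=-\beta^{-1}\ln\E_\mu[e^{-\beta\ell(w,Z)}]$. We use the IEI in the following form; see \cite{bm} for the short proof.

\begin{lemma}[IEI {\cite[Lemma 2.1]{zhang}}]\label{lem:iei}
For a distribution $Q$ on $\cW$, let $F_Q(s)=\ln\E_Q[e^{n\beta(M_\beta(W)-L_s(W))}]$. Then $\E_S[e^{F_Q(S)}]=1$, and for all $s$ and all $P\ll Q$,
$$n\beta\,\E_P[M_\beta(W)-L_s(W)]-D(P\|Q)\le F_Q(s).$$
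\end{lemma}

Call a measurable function $F(s,y)\in[-\infty,\infty)$ \emph{calibrated} if $\E_S[e^{F(S,y)}]\le1$ for every fixed $y$. Sibson's information bounds the cost of letting $y$ depend on $S$. This use of H\"older's inequality is due to Esposito, Gastpar and Issa \cite{egi}.

\begin{lemma}\label{lem:transfer}
If $I_\alpha(S;Y)\le K$, then every calibrated $F$ satisfies
\begin{align}\label{eq:iei}
\E_{SY}\exp\big\{\lambda\big(F(S,Y)-K\big)\big\}\le1.
\end{align}
If \eqref{eq:iei} holds for every calibrated $F$, and $C=K+\frac1\lambda\ln\frac1\delta$, then $\Pr(F(S,Y)\ge C)\le\delta$ for every such $F$, and $I_\infty^\delta(S;Y)\le C$.
\end{lemma}

Information is measured in nats. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{One example at a time}\label{sec:upper}
\subsection{An exponential inequality for additive algorithms}\label{sec:additive}
Let $\cX$ be a real vector space, and let $\phi(\cdot|x)$, $x\in\cX$, be probability densities with respect to a $\sigma$-finite measure $\mathrm dy$. We call an algorithm \emph{additive} if its output has density
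$$p(y|z_1,\ldots,z_n)=\E\,\phi\Big(y\,\Big|\,\sum_{i=1}^nA_i(z_i)\Big),$$
where $A_1,\ldots,A_n$ are independent random maps from $\cZ$ to $\cX$, each drawn from a finite set of maps, independently of the sample. In our applications an element of $\cX$ is an entire adaptive strategy, so this definition covers iterative algorithms.

\begin{definition}[Extrapolation]\label{def:extra}
An additive algorithm \emph{extrapolates} at order $\alpha$ with costs $\epsilon_i\colon\cZ\to[0,\infty)$ if there are random maps $A_i^\sharp\colon\cZ\to\cX$, again drawn from finite sets, such that for all $i,x,y,z$,
\begin{align}\label{eq:extra}
\big(\E\,\phi(y|x+A_i(z))\big)^\alpha\le e^{(\alpha-1)\epsilon_i(z)}\,\phi(y|x)^{\alpha-1}\,\E\,\phi(y|x+A_i^\sharp(z)).
\end{align}
\end{definition}
We assume that the costs are measurable, and that $\phi(y|x+\sum_ia_i(z_i))$ is measurable in $(y,z_1,\ldots,z_n)$ when $x$ is fixed and each $a_i$ is zero or a value of $A_i$ or $A_i^\sharp$. This is immediate in our applications.

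Dividing \eqref{eq:extra} by $\phi(y|x)^{\alpha-1}$ and integrating over $y$ shows that adding the example $z$ changes the output by at most $\epsilon_i(z)$ in R\'enyi divergence. Extrapolation asks for more: the integrand, divided by this bound on its integral, must lie below a mixture of densities from the same family.

\begin{theorem}\label{thm:main}
If an additive algorithm extrapolates at order $\alpha$ with costs $\epsilon_i$, then
$$I_\alpha(S;Y)\le K:=\sum_{i=1}^n\frac1{\alpha-1}\ln\E\big[e^{(\alpha-1)\epsilon_i(Z_i)}\big].$$
In particular, the exponential inequality \eqref{eq:iei} holds for every calibrated $F$.
\end{theorem}
Each example is thus charged an annealed expectation of its cost. The proof needs the $Z_i$ to be independent, but not identically distributed.

\subsection{DP-SGD}\label{sec:sgd}
We normalize the clipping threshold to one. The output of DP-SGD is the sequence $Y=(Y_1,\ldots,Y_T)$ of noisy gradients
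\begin{align}\label{eq:sgd}
Y_t=\sum_{i=1}^nB_{i,t}\,\psi_t(Z_i;Y_{<t})+\sigma N_t,\qquad \|\psi_t\|_2\le1,\qquad N_t\sim\cN(0,I_d).
\end{align}
The vector $B_i\in\{0,1\}^T$ records the steps in which example $i$ takes part. The $B_i$, the $N_t$ and $S$ are mutually independent. The measurable functions $\psi_t$ are otherwise arbitrary, so there is no restriction on the loss, the dimension, or the rule that updates the parameters. The Gaussian mechanism for adaptively chosen statistical queries also has the form \eqref{eq:sgd}.

Let $P_0=\cN(0,\sigma^2I_T)$, and let $P_i$ be the law of $B_i+\sigma N$, where $N\sim\cN(0,I_T)$ is independent of $B_i$. We single out two sampling schemes, and attach a parameter $\rho$ to each:
\begin{itemize}
\item \emph{Fixed batches.} Each $B_i$ is deterministic with $k\ge1$ nonzero entries, and $\rho:=\dfrac k{2\sigma^2}$.
\item \emph{Poisson sampling.} The $B_{i,t}$ are i.i.d.\ Bernoulli$(q)$ with $0<q<1$, and $\rho:=\dfrac{Tq^2(e^{1/\sigma^2}-1)}{2(1-q)}$.
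\end{itemize}

\begin{theorem}\label{thm:sgd}
The algorithm \eqref{eq:sgd} satisfies:
\begin{enumerate}
\item for any laws of the $B_i$ and every integer $\alpha\ge2$, $\;I_\alpha(S;Y)\le\sum_{i=1}^nD_\alpha(P_i\|P_0)$;
\item for fixed batches and every $\alpha>1$, $\;I_\alpha(S;Y)\le\sum_{i=1}^nD_\alpha(P_i\|P_0)=\alpha n\rho$;
\item for Poisson sampling and every $\alpha\in(1,2]$, $\;I_\alpha(S;Y)\le\alpha n\rho$.
\end{enumerate}
\end{theorem}
For Poisson sampling, $\epsilon(\alpha):=D_\alpha(P_1\|P_0)$ is the number reported by the usual R\'enyi accountant for adding or removing an example \cite{mtz}. By Lemma~\ref{lem:transfer}, at integer orders we have
$$I_\infty^\delta(S;Y)\le n\epsilon(\alpha)+\frac{\alpha\ln\frac1\delta}{\alpha-1}.$$
Compared with the first bound in \eqref{eq:lampert}, the factor $n$ in front of the logarithm has become $\alpha$. Optimizing the order in items 2 and 3 gives the analogue of \eqref{eq:pure}.

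\begin{corollary}\label{cor:maxinfo}
For fixed batches, and for Poisson sampling with $\ln\frac1\delta\le n\rho$, let
\begin{align}\label{eq:C}
C_\delta:=\Big(\sqrt{n\rho}+\sqrt{\ln\tfrac1\delta}\Big)^2=n\rho+2\sqrt{n\rho\ln\tfrac1\delta}+\ln\tfrac1\delta.
\end{align}
For Poisson sampling with $\ln\frac1\delta>n\rho$, let $C_\delta:=2n\rho+2\ln\frac1\delta$. Then $\Pr(F(S,Y)\ge C_\delta)\le\delta$ for every calibrated $F$, and
$$I_\infty^\delta(S;Y)\le C_\delta.$$
\end{corollary}
Inequality \eqref{eq:iei} can be applied conditionally on any randomness that is independent of $S$, and then averaged. Hence the corollary also covers random initialization, randomized post-processing, and $k$ passes with shuffled batches, the last with $\rho=k/(2\sigma^2)$.

For example, take $q=0.01$, $\sigma=4$ and $T=10^4$ as in \cite{abadi}, with $n=60{,}000$ and $\delta=0.01$. Then $n\rho\approx1954$ and $C_\delta<2150$. With the approximation $\epsilon\approx4\alpha\rho$ for replacement of an example, \eqref{eq:lampert} gives about $30{,}000$.

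\subsection{Repeated Gibbs sampling}\label{sec:gibbs}
Extrapolation is not specific to Gaussian noise. Fix a distribution $Q$ on $\cW$ and numbers $\beta_t>0$. For $t=1,\ldots,T$, draw $Y_t$ from the Gibbs measure proportional to
$$\exp\Big\{-\beta_t\sum_{i=1}^n\ell_t(w,Z_i;Y_{<t})\Big\}\,Q(\mathrm dw),$$
where the adaptively chosen losses $\ell_t$ take values in $[0,1]$.

\begin{proposition}\label{prop:gibbs}
With $\rho=\frac18\sum_t\beta_t^2$, we have $I_\alpha(S;Y)\le\alpha n\rho$ for all $\alpha>1$. Consequently, $I_\infty^\delta(S;Y)\le\big(\sqrt{n\rho}+\sqrt{\ln(1/\delta)}\big)^2$.
\end{proposition}

\begin{remark}[Related work]
Bounds of order $n\rho$ on the mutual information under product distributions are known \cite{bs,fs}, as are such bounds for noisy iterative algorithms \cite{pensia,wang}. They give only polynomial tails. Issa, Esposito and Gastpar \cite{ieg} bound Sibson's information of order $\infty$ for noisy iterative algorithms, with a dependence on the dimension. Luo, Luo and Li \cite{luo} use a prior built from part of the sample to obtain high-probability bounds for Langevin dynamics, for the risk averaged over the noise. The closest result is \cite[Theorem 4]{lampert}, for one pass with batches of size $m$. Its closed form is at least $2n\rho+2\sqrt{n\rho\ln(1/\delta)}+(m/\sigma^2)\ln(1/\delta)$, which exceeds \eqref{eq:C} whenever $n\rho\ge\ln(1/\delta)$. The expansion of an integer power of the likelihood ratio in our proof is standard in privacy accounting \cite{abadi,mtz}, where only its integral is needed. We use it pointwise.
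\end{remark}

\section{Priors trained by DP-SGD}\label{sec:priors}
In this section, $Y$ and $C_\delta$ are as in Corollary~\ref{cor:maxinfo}. Let $Q_Y$ be any prior computed from $Y$, for instance a Gaussian centered at the last iterate. By Lemma~\ref{lem:iei}, the function $F(s,y)=F_{Q_y}(s)$ is calibrated. For the orders in items 2 and 3 of Theorem~\ref{thm:sgd}, and any posterior $P\ll Q_Y$ depending on $(S,Y)$, we therefore have an IEI with a data-dependent prior:
$$\E_{SY}\exp\Big\{\lambda\Big(n\beta\,\E_P[M_\beta(W)-L_S(W)]-D(P\|Q_Y)-\alpha n\rho\Big)\Big\}\le1.$$

\begin{corollary}\label{cor:prior}
Fix $\beta>0$. With probability at least $1-\delta$ over $(S,Y)$, every $P\ll Q_Y$ satisfies
$$\E_P[M_\beta(W)]\le\E_P[L_S(W)]+\frac{D(P\|Q_Y)+C_\delta}{n\beta}.$$
If $\ell\in[0,1]$ and $n\ge8$, then with probability at least $1-\delta$, every $P\ll Q_Y$ satisfies
$$\mathrm{kl}\big(\E_P[L_S(W)]\,\big\|\,\E_P[L_\mu(W)]\big)\le\frac{D(P\|Q_Y)+\ln(2\sqrt n)+C_\delta}{n},$$
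where $\mathrm{kl}$ is the KL divergence between Bernoulli distributions.
\end{corollary}
These are the bounds for a fixed prior, with $\ln\frac1\delta$ replaced by $C_\delta$. The best order $\alpha$ does not depend on the data, so no union bound is needed to choose it. We can also bound the error of the model returned by a single run.

\begin{corollary}\label{cor:single}
Suppose that $\ell(w,Z)$ is $\tau$-sub-Gaussian for every $w$, and that $W$ is a function of $Y$. In the cases covered by \eqref{eq:C}, with probability at least $1-\delta$,
$$\gen(W,S)\le\sqrt{2\tau^2\rho}+\sqrt{\frac{2\tau^2\ln\frac1\delta}{n}}.$$
\end{corollary}
The first term is the bound in expectation of Xu and Raginsky \cite{xr}, evaluated at $I(S;W)=n\rho$. The second is the deviation bound for one hypothesis fixed in advance.

\section{Lower bounds}
\subsection{Optimality for DP-SGD}\label{sec:opt}
Fix $n$, $T$, $\sigma$ and the laws of the $B_i$. Let $\bar I_\alpha$ and $\bar I_\infty^\delta$ be the suprema of $I_\alpha(S;Y)$ and $I_\infty^\delta(S;Y)$ over the dimension $d$, the distribution $\mu$, and the functions $\psi_t$ in \eqref{eq:sgd}.

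\begin{theorem}\label{thm:lower}
For all $\alpha>1$ and $\delta\in(0,1)$,
$$\bar I_\alpha\ge\sum_{i=1}^nD_\alpha(P_i\|P_0),\qquad \bar I_\infty^\delta\ge D_\infty^\delta\big(P_1\otimes\cdots\otimes P_n\,\big\|\,P_0^{\otimes n}\big).$$
Hence $\bar I_\alpha=\sum_iD_\alpha(P_i\|P_0)$ at every integer order $\alpha\ge2$, and at every order $\alpha>1$ for fixed batches.
\end{theorem}
The proof uses DP-SGD on a linear loss in high dimension. For the next statement, let $z_u$ be the upper $u$-quantile of $\cN(0,1)$, so that $z_u^2\sim2\ln\frac1u$ as $u\to0$.

\begin{proposition}\label{prop:constants}
Let $\delta<1/8$.
\begin{enumerate}
\item For fixed batches, $\;\bar I_\infty^\delta\ge n\rho+z_{2\delta}\sqrt{2n\rho}-\ln2$.
\item For fixed batches with $T=k=1$, if $n\to\infty$ with $n\rho=r$ held fixed, then
$$\liminf_{n\to\infty}\bar I_\infty^\delta\ge\frac{r}{1+2r}\,z_{4\delta}^2-\ln2.$$
\item For Poisson sampling with $T,q,\sigma$ held fixed,
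$$\big(1-qe^{2/\sigma^2}\big)\rho\le\liminf_{n\to\infty}\frac{\bar I_\infty^\delta}{n}\le\limsup_{n\to\infty}\frac{\bar I_\infty^\delta}{n}\le\rho.$$
\end{enumerate}
\end{proposition}
Suppose that $c_1n\rho+c_2\sqrt{n\rho\ln(1/\delta)}+c_3\ln(1/\delta)$ is a valid bound for fixed batches. Item 1 forces $c_1\ge1$, and it forces $c_2\ge2$ if $c_1=1$. Item 2 forces $c_3\ge1$, on letting $\delta\to0$ and then $r\to\infty$. So none of the three constants in \eqref{eq:C} can be lowered.

\subsection{Privacy alone is not enough}\label{sec:sep}
The privacy analysis of the Gaussian mechanism uses only the sensitivity of the queries. Consider then a general adaptive composition
\begin{align}\label{eq:general}
Y_t=f_t(S;Y_{<t})+N_t,\qquad t=1,\ldots,T,\qquad \frac12\sum_{t=1}^T\Delta_t^2\le\rho.
\end{align}
Here the $N_t$ are independent standard Gaussian vectors, and replacing one example moves $f_t$ by at most $\Delta_t$ in Euclidean norm. Such an algorithm has R\'enyi privacy $\alpha\rho$ at every order $\alpha$ \cite{bs}.

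\begin{theorem}\label{thm:sep}
Let $\delta\le2^{-10}$, $n\rho\ge2^{15}$ and $\rho\ln\frac1\delta\le1$. There are a distribution $\mu$ on a finite set and an algorithm of the form \eqref{eq:general} such that
$$I_\infty^\delta(S;Y)\ge2^{-20}\,n\rho\ln\frac1\delta.$$
Moreover, there are a $\{0,1\}$-valued loss and a function $W$ of $Y$ such that $\gen(W,S)\ge2^{-13}\sqrt{\rho\ln(1/\delta)}$ with probability at least $2\delta$.
\end{theorem}
In this range, \eqref{eq:lampert} is $O(n\rho\ln\frac1\delta)$ for a suitable $\alpha$, so its order is optimal. Corollaries~\ref{cor:maxinfo} and~\ref{cor:single} therefore cannot be derived, even up to constants, from R\'enyi privacy or from the sensitivity of the individual steps.

The algorithm in the proof searches for the most overfitted of many hypotheses, revealing its name a block of bits at a time. With probability of order $\delta$, this hypothesis has an unusually large lead, which makes the first block cheap to reveal. Each block removes competitors and doubles the guaranteed lead, so the next block is twice as long and costs half as much privacy. Gaps between top scores are a familiar device in private selection \cite{tcdp}, and Leeman and Manurangsi \cite{lm} use them to perform selection with Gaussian mechanisms alone.

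\section{Discussion}
DP-SGD obeys a max-information bound whose leading term does not depend on the confidence level, however often it reuses its data. This depends on its additive structure: other compositions of Gaussian mechanisms with the same privacy guarantee can reveal more by a factor of order $\ln\frac1\delta$. Some questions remain. For Poisson sampling, we have not determined $\bar I_\alpha$ exactly at non-integer orders, and item 3 of Proposition~\ref{prop:constants} leaves a relative gap of $qe^{2/\sigma^2}$ in the leading constant. For shuffled batches, our bound does not benefit from the randomness of the batches, since the participation vectors are dependent. Finally, our lower bounds concern the whole sequence of noisy gradients, and the last iterate may reveal less.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Section \ref{sec:prelim}}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
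Since $1/\alpha+\lambda=1$, H\"older's inequality gives
$$\E_{SY}[e^{\lambda F}]=\int\E_S\big[p(y|S)e^{\lambda F(S,y)}\big]\dd y\le\int\big(\E_S[p(y|S)^\alpha]\big)^{1/\alpha}\big(\E_S[e^{F(S,y)}]\big)^\lambda\dd y\le e^{\lambda K}.$$
By Markov's inequality, $\Pr(F\ge C)\le e^{\lambda(K-C)}=\delta$. For the last claim, let $p(y)=\E_S[p(y|S)]$. Take $F(s,y)=\ln\frac{p(y|s)}{p(y)}$ if $0<p(y)<\infty$, and $F=0$ otherwise. This function is calibrated, and every event $\cO$ satisfies
\[P_{SY}(\cO)\le P_{SY}(\cO\cap\{F<C\})+\delta\le e^C(P_S\otimes P_Y)(\cO)+\delta.\qedhere\]
\end{proof}

\subsection{Proofs for Section \ref{sec:additive}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take all the $A_i$, $A_i^\sharp$ and $Z_i$ to be independent. We may assume that $c_i:=\E[e^{(\alpha-1)\epsilon_i(Z_i)}]$ is finite for each $i$. For $0\le m\le n$ and $x\in\cX$, define
$$p_m(y|x)=\E_{A_1,\ldots,A_m}\,\phi\Big(y\,\Big|\,x+\sum_{i\le m}A_i(Z_i)\Big),\qquad h_m(y|x)=\big(\E_{Z_1,\ldots,Z_m}[p_m(y|x)^\alpha]\big)^{1/\alpha}.$$
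Here $p_m(y|x)$ is a function of $Z_1,\ldots,Z_m$. We show by induction on $m$ that
\begin{align}\label{eq:ind}
\int h_m(y|x)\dd y\le\Gamma_m:=(c_1\cdots c_m)^{1/\alpha}\qquad\text{for every }x\in\cX.
\end{align}
For $m=0$ this holds because $\phi(\cdot|x)$ is a probability density.

Let $m\ge1$ and put $X=x+\sum_{i<m}A_i(Z_i)$. Taking $\alpha$-th roots in \eqref{eq:extra} at the point $X$ gives
$$\E_{A_m}\phi(y|X+A_m(Z_m))\le e^{\lambda\epsilon_m(Z_m)}\,\phi(y|X)^\lambda\,\big(\E_{A_m^\sharp}\phi(y|X+A_m^\sharp(Z_m))\big)^{1/\alpha}.$$
We now use H\"older's inequality three times. First, averaging over $A_1,\ldots,A_{m-1}$ and raising the result to the power $\alpha$, we get
$$p_m(y|x)^\alpha\le e^{(\alpha-1)\epsilon_m(Z_m)}\,\E_{A_m^\sharp}\big[p_{m-1}(y|x)^{\alpha-1}\,p_{m-1}(y|x+A_m^\sharp(Z_m))\big].$$
Second, we average over $Z_1,\ldots,Z_{m-1}$ with $Z_m$ and $A_m^\sharp$ held fixed, and then over $Z_m$ and $A_m^\sharp$. By independence,
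$$h_m(y|x)^\alpha\le h_{m-1}(y|x)^{\alpha-1}\,\tilde h(y),\qquad \tilde h(y):=\E\big[e^{(\alpha-1)\epsilon_m(Z_m)}\,h_{m-1}(y|x+A_m^\sharp(Z_m))\big].$$
The induction hypothesis holds at each of the points $x+A_m^\sharp(Z_m)\in\cX$, so Tonelli's theorem gives $\int\tilde h\dd y\le c_m\Gamma_{m-1}$. Third, integrating over $y$,
$$\int h_m(y|x)\dd y\le\Big(\int h_{m-1}(y|x)\dd y\Big)^\lambda\Big(\int\tilde h(y)\dd y\Big)^{1/\alpha}\le\Gamma_{m-1}^\lambda(c_m\Gamma_{m-1})^{1/\alpha}=\Gamma_m.$$
This proves \eqref{eq:ind}. Taking $m=n$ and $x=0$ gives $I_\alpha(S;Y)\le\lambda^{-1}\ln\Gamma_n=K$.
\end{proof}

\subsection{Proofs for Section \ref{sec:sgd}}
The following lemma reduces extrapolation for DP-SGD to an inequality between real functions.

\begin{lemma}\label{lem:major}
Suppose that for each $i$ there is a random vector $V_i$, taking finitely many values in $(\{0\}\cup[1,\infty))^T$, such that
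\begin{align}\label{eq:major}
\Big(\E\prod_{t=1}^Tu_t^{B_{i,t}}\Big)^\alpha\le\E\prod_{t=1}^Tu_t^{V_{i,t}}\qquad\text{for all }u\in(0,\infty)^T.
\end{align}
Let $\omega(v)=\exp\{\sum_tv_t(v_t-1)/(2\sigma^2)\}$. Then \eqref{eq:sgd} is additive, and extrapolates at order $\alpha$ with the constant costs $\epsilon_i=(\alpha-1)^{-1}\ln\E[\omega(V_i)]$.
\end{lemma}
\begin{proof}
Let $\cX$ be the vector space of sequences $x=(x_1,\ldots,x_T)$, where $x_t$ is a measurable $\Rb^d$-valued function of $y_{<t}$. With $\varphi$ the density of $\cN(0,\sigma^2I_d)$, put
$$\phi(y|x)=\prod_{t=1}^T\varphi\big(y_t-x_t(y_{<t})\big).$$
Integrating out $y_T,\ldots,y_1$ in this order shows that $\phi(\cdot|x)$ is a probability density. For $v\in\Rb^T$, let $a_v(z)\in\cX$ have components $v_t\psi_t(z;\cdot)$. Given $S$ and the $B_i$, the output $Y$ has density $\phi(\cdot|\sum_ia_{B_i}(Z_i))$. So the algorithm is additive with $A_i=a_{B_i}$.

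Fix $x,y,z$. Write $\xi_t=y_t-x_t(y_{<t})$, $\psi_t=\psi_t(z;y_{<t})$, and
$$u_t=\frac{\varphi(\xi_t-\psi_t)}{\varphi(\xi_t)}=\exp\Big\{\frac{2\langle\xi_t,\psi_t\rangle-\|\psi_t\|^2}{2\sigma^2}\Big\}.$$
Completing the square gives, for every $v\in\Rb^T$,
$$\prod_tu_t^{v_t}=\exp\Big\{\sum_t\frac{v_t(v_t-1)\|\psi_t\|^2}{2\sigma^2}\Big\}\,\frac{\phi(y|x+a_v(z))}{\phi(y|x)}.$$
The exponential factor equals one for $v=B_i$. For $v=V_i$ it is at most $\omega(V_i)$, since $v_t(v_t-1)\ge0$ and $\|\psi_t\|\le1$. By \eqref{eq:major},
$$\Big(\frac{\E\,\phi(y|x+a_{B_i}(z))}{\phi(y|x)}\Big)^\alpha\le\frac{\E\big[\omega(V_i)\,\phi(y|x+a_{V_i}(z))\big]}{\phi(y|x)}.$$
Define $V_i^\sharp$ by $\Pr(V_i^\sharp=v)=\Pr(V_i=v)\,\omega(v)/\E[\omega(V_i)]$. The last display is then \eqref{eq:extra} with $A_i^\sharp=a_{V_i^\sharp}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
By Lemma~\ref{lem:major} and Theorem~\ref{thm:main}, any $V_i$ satisfying \eqref{eq:major} give $I_\alpha(S;Y)\le\sum_i\epsilon_i$.

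For item 1, let $V_i$ be the sum of $\alpha$ independent copies of $B_i$. For item 2, let $V_i=\alpha B_i$. In both cases \eqref{eq:major} is an equality. To identify the cost, take $u_t=\exp\{(2\xi_t-1)/(2\sigma^2)\}$ with $\xi\sim P_0$. The left side of \eqref{eq:major} is then $(\mathrm dP_i/\mathrm dP_0)(\xi)^\alpha$, and $\E_\xi\prod_tu_t^{v_t}=\omega(v)$. Hence $\epsilon_i=D_\alpha(P_i\|P_0)$. In item 2 this equals $\alpha k/(2\sigma^2)=\alpha\rho$.

For item 3, let $\alpha\in(1,2]$. For $x\ge-1$, Taylor's formula gives
$$(1+x)^\alpha=1+\alpha x+r(x)x^2,\qquad r(x)=\alpha(\alpha-1)\int_0^1(1-\theta)(1+\theta x)^{\alpha-2}\dd\theta.$$
The function $r$ is nonnegative and nonincreasing, with $r(-1)=\alpha-1$ and $r(-q)\le\frac{\alpha(\alpha-1)}{2(1-q)}$. Put $\pi_2=q^2r(-q)=(1-q)^\alpha-1+\alpha q$. For $u>0$ we have $q(u-1)\ge-q$, and so
$$(1-q+qu)^\alpha\le1+\alpha q(u-1)+\pi_2(u-1)^2=\pi_0+\pi_1u+\pi_2u^2,$$
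where $\pi_0=(1-q)^\alpha$ and $\pi_1=\alpha q-2\pi_2\ge\alpha q-2(\alpha-1)q^2\ge0$. Setting $u=1$ shows that $\pi_0+\pi_1+\pi_2=1$. Thus \eqref{eq:major} holds when the $V_{i,t}$ are i.i.d.\ with law $\pi$ on $\{0,1,2\}$. The cost is
\[\epsilon_i=\frac T{\alpha-1}\ln\big(1+\pi_2(e^{1/\sigma^2}-1)\big)\le\frac{\alpha Tq^2(e^{1/\sigma^2}-1)}{2(1-q)}=\alpha\rho.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maxinfo}]
By Theorem~\ref{thm:sgd}, Lemma~\ref{lem:transfer} applies with $C=\alpha n\rho+\frac\alpha{\alpha-1}\ln\frac1\delta$. The choice $\alpha=1+\sqrt{\ln(1/\delta)/(n\rho)}$ gives \eqref{eq:C}, and is at most $2$ when $\ln\frac1\delta\le n\rho$. In the remaining case, take $\alpha=2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:gibbs}}
\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Let $\cX$ be the space of sequences of bounded measurable real functions $x_t(w;y_{<t})$. Define densities with respect to $Q^{\otimes T}$ by
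$$\phi(y|x)=\prod_{t=1}^T\frac{e^{-x_t(y_t;y_{<t})}}{\E_Q[e^{-x_t(W;y_{<t})}]}.$$
The algorithm is additive, with the deterministic map $A_i(z)=A(z):=(\beta_t\ell_t(\cdot,z;\cdot))_t$. Take $A_i^\sharp=\alpha A$ and fix $x,y,z$. Let $\Lambda_t$ be the cumulant generating function of $-\beta_t\ell_t(W,z;y_{<t})$ when $W$ has law proportional to $e^{-x_t(w;y_{<t})}Q(\mathrm dw)$. The numerators of the three densities below cancel, leaving
$$\frac{\phi(y|x+A(z))^\alpha}{\phi(y|x)^{\alpha-1}\,\phi(y|x+\alpha A(z))}=\prod_te^{\Lambda_t(\alpha)-\alpha\Lambda_t(1)}.$$
Now $\Lambda_t''\le\beta_t^2/4$, since it is the variance of a variable with values in $[-\beta_t,0]$. So $\theta\mapsto\theta^2\beta_t^2/8-\Lambda_t(\theta)$ is convex and vanishes at zero, and its value at $\alpha$ is at least $\alpha$ times its value at $1$. This says that $\Lambda_t(\alpha)-\alpha\Lambda_t(1)\le\alpha(\alpha-1)\beta_t^2/8$, and \eqref{eq:extra} holds with cost $\alpha\rho$. Apply Theorem~\ref{thm:main}, and choose $\alpha$ as in the proof of Corollary~\ref{cor:maxinfo}.
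\end{proof}

\subsection{Proofs for Section \ref{sec:priors}}
\begin{proof}[Proof of Corollary~\ref{cor:prior}]
For the first bound, apply Corollary~\ref{cor:maxinfo} to $F(s,y)=F_{Q_y}(s)$ and use Lemma~\ref{lem:iei}. For the second, Maurer \cite{maurer} showed that $\E_S[e^{n\,\mathrm{kl}(L_S(w)\|L_\mu(w))}]\le2\sqrt n$ for every $w$ when $\ell\in[0,1]$ and $n\ge8$. Hence
$$F(s,y)=\ln\E_{Q_y}\big[e^{n\,\mathrm{kl}(L_s(W)\|L_\mu(W))}\big]-\ln(2\sqrt n)$$
is calibrated. On the event $\{F<C_\delta\}$, the claim follows for all $P$ from the Donsker--Varadhan inequality and the joint convexity of $\mathrm{kl}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Let $F(s,y)=C_\delta$ if $\gen(W(y),s)>\sqrt{2\tau^2C_\delta/n}$, and $F(s,y)=-\infty$ otherwise. For fixed $y$, the first case has probability at most $e^{-C_\delta}$ by the sub-Gaussian tail bound. So $F$ is calibrated, and Corollary~\ref{cor:maxinfo} gives the claim.
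\end{proof}

\subsection{Proofs for Section \ref{sec:opt}}
Write $P^*=P_1\otimes\cdots\otimes P_n$, $Q^*=P_0^{\otimes n}$ and $R=\mathrm dP^*/\mathrm dQ^*$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu$ be uniform on $\{1,\ldots,d\}$, and let $\psi_t(z;\cdot)$ be the $z$-th standard basis vector of $\Rb^d$. This is the gradient of the linear loss $w\mapsto w_z$. Let $\Xi(s,y)=(y_{t,z_i})_{i,t}\in(\Rb^T)^n$ collect the coordinates of the output that are indexed by $s$.

Let $S'$ and $S''$ be independent copies of $S$, independent of $(S,Y)$. The $3n$ entries of $S,S',S''$ are distinct with probability at least $1-9n^2/d$. On this event, $\Xi(S,Y)$, $\Xi(S',Y)$ and $\Xi(S'',Y)$ involve disjoint coordinates of the noise, and the last two consist of noise only. Hence, as $d\to\infty$,
\begin{align}\label{eq:tv}
\mathrm{Law}\big(\Xi(S,Y),\Xi(S',Y),\Xi(S'',Y)\big)\to P^*\otimes Q^*\otimes Q^*\quad\text{in total variation.}
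\end{align}
For any $\cO$ with $P^*(\cO)>\delta$, the event $\{\Xi\in\cO\}$ therefore gives $\bar I_\infty^\delta\ge\ln\frac{P^*(\cO)-\delta}{Q^*(\cO)}$. This proves the second inequality.

For the first, fix $M>1$ and let $f$ be $R^\alpha$ clipped to $[1/M,M]$. Put $\bar f(y)=\E_{S'}[f(\Xi(S',y))]$. The function $F(s,y)=\ln\big(f(\Xi(s,y))/\bar f(y)\big)$ is calibrated. By \eqref{eq:tv},
$$\E[\bar f(Y)]\to\E_{Q^*}[f],\qquad \E[\bar f(Y)^2]=\E\big[f(\Xi(S',Y))f(\Xi(S'',Y))\big]\to(\E_{Q^*}[f])^2,$$
so $\bar f(Y)\to\E_{Q^*}[f]$ in probability. Since $f$ and $\bar f$ lie in $[1/M,M]$, Lemma~\ref{lem:transfer} yields
$$e^{\lambda\bar I_\alpha}\ge\lim_{d\to\infty}\E[e^{\lambda F(S,Y)}]=\frac{\E_{Q^*}[Rf^\lambda]}{(\E_{Q^*}[f])^\lambda}.$$
We have $\E_{Q^*}[R^\alpha]<\infty$, because $P^*$ is a finite mixture of translates of $Q^*$. As $M\to\infty$, dominated convergence and the identity $1+\alpha\lambda=\alpha$ show that the right side tends to $(\E_{Q^*}[R^\alpha])^{1/\alpha}=e^{\lambda D_\alpha(P^*\|Q^*)}$. Finally, $D_\alpha(P^*\|Q^*)=\sum_iD_\alpha(P_i\|P_0)$. The equalities follow from Theorem~\ref{thm:sgd}.
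\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constants}]
\emph{Item 1.} Under $P^*$, we have $\ln R\sim\cN(n\rho,2n\rho)$. Let $c=n\rho+z_{2\delta}\sqrt{2n\rho}$ and $\cO=\{\ln R\ge c\}$. Then $P^*(\cO)=2\delta$ and $Q^*(\cO)\le2\delta e^{-c}$, so Theorem~\ref{thm:lower} gives $\bar I_\infty^\delta\ge c-\ln2$.

\emph{Item 2.} Here $\sigma^2=n/(2r)$. Take $d=1$, $\mu$ uniform on $\{-1,1\}$, and $\psi_1(z)=z$. Then $Y/\sigma=\sqrt{2r}\,X+N_1$, where $X=n^{-1/2}\sum_iZ_i$. Let $a=z_{4\delta}>0$ and $\cO=\{X\ge a,\ Y/\sigma\ge\sqrt{2r}\,a\}$. By the central limit theorem, $P_{SY}(\cO)\ge\frac12\Pr(X\ge a)\to2\delta$, while
$$(P_S\otimes P_Y)(\cO)\to4\delta\,\Pr\Big(N_1\ge a\sqrt{\tfrac{2r}{1+2r}}\Big)\le2\delta\exp\Big\{-\frac{ra^2}{1+2r}\Big\}.$$
The claim follows from the definition of $I_\infty^\delta$.

\emph{Item 3.} The upper bound follows from Corollary~\ref{cor:maxinfo}. For $c<D(P_1\|P_0)$, the event $\{\ln R\ge nc\}$ has $Q^*$-probability at most $e^{-nc}$, and its $P^*$-probability tends to one by the law of large numbers. Hence $\liminf_n\bar I_\infty^\delta/n\ge D(P_1\|P_0)$.

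Let $u=\exp\{(2\xi-1)/(2\sigma^2)\}$ with $\xi\sim\cN(0,\sigma^2)$, and let $\chi=e^{1/\sigma^2}-1$. The first three moments of $u-1$ are $0$, $\chi$ and $\chi^3+3\chi^2$. We have $D(P_1\|P_0)=T\,\E[\eta(q(u-1))]$, where $\eta(x)=(1+x)\ln(1+x)-x$. Since $\eta(0)=\eta'(0)=0$ and $\eta''(x)=1/(1+x)\ge1-x$, we have $\eta(x)\ge x^2/2-x^3/6$ for $x>-1$. Therefore
\[D(P_1\|P_0)\ge\rho\,(1-q)\big(1-q(\chi+\chi^2/3)\big)\ge\rho\big(1-q(1+\chi)^2\big).\qedhere\]
\end{proof}

\subsection{Proofs for Section \ref{sec:sep}}
We first turn a binomial count into a score with low sensitivity and nearly geometric tails.

\begin{lemma}\label{lem:score}
Let $X\sim\mathrm{Bin}(n,\frac12)$, $1\le J\le2^{-14}n$, and $\kappa=16\sqrt{J/n}$. There is a nondecreasing, $\kappa$-Lipschitz function $h$ on $\{0,\ldots,n\}$ such that $h(\lceil n/2\rceil)\le1$ and
$$2^{-u-1}\le\Pr(h(X)\ge u)\le2^{-u}\qquad\text{for }0<u\le2J.$$
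\end{lemma}
\begin{proof}
Let $G(x)=\Pr(X\ge x)$, $H=\log_2(1/G)$ and $h=\min\{H,2J\}$. Then $H$ is nondecreasing, $H(0)=0$, $H(\lceil n/2\rceil)\le1$ and $H(n)=n>2J$.

Suppose that $H(x)\le2J$, and let $m=\E[X\mid X\ge x]$. The law of $X$ given $X\ge x$ has KL divergence $H(x)\ln2\le2J$ from the law of $X$. As $X$ is $\frac{\sqrt n}2$-sub-Gaussian, the Donsker--Varadhan inequality gives $m\le n/2+\sqrt{nJ}\le2n/3$. From $\Pr(X=j+1)=\frac{n-j}{j+1}\Pr(X=j)$ and Jensen's inequality,
$$\frac{G(x+1)}{G(x)}=\E\Big[\frac{n-X}{X+1}\,\Big|\,X\ge x\Big]\ge\frac{n-m}{m+1}.$$
Consequently,
$$H(x+1)-H(x)\le\frac1{\ln2}\cdot\frac{2m+1-n}{n-m}\le\frac1{\ln2}\cdot\frac{3\sqrt{nJ}}{n/3}\le\kappa\le1.$$
So $h$ is $\kappa$-Lipschitz. For $0<u\le2J$, the least $x$ with $H(x)\ge u$ satisfies $H(x)\le u+1$, and $\Pr(h(X)\ge u)=2^{-H(x)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Parameters.} Let $b=\lfloor\frac12\log_2\frac1\delta\rfloor-2$. Then
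$$b\ge3,\qquad\delta\le2^{-2b-4},\qquad\tfrac14\log_2\tfrac1\delta\le b\le\ln\tfrac1\delta.$$
Let $T\ge1$ be the largest integer with $2^T-1\le2^{-15}n\rho$. Put
$$a_t=2^{t-1}b,\qquad m_t=2(a_1+\cdots+a_t)=2b(2^t-1),\qquad J=m_T,$$
with $m_0=0$. Note that $a_t\ge3t$, that $m_{t-1}+2b=2a_t$, and that $J\ge2a_T\ge2b\ge6$. Since $2^{T+1}-1\le3(2^T-1)$,
\begin{align}\label{eq:J}
\tfrac13\,2^{-14}n\rho b\le J\le2^{-14}n\rho b\le2^{-14}n.
\end{align}

\emph{The data.} Let $\cW=\{0,1\}^J$, let $\mu$ be uniform on the functions $z\colon\cW\to\{0,1\}$, and let $\ell(w,z)=1-z(w)$. The counts $X_w=\sum_iZ_i(w)$ are i.i.d.\ $\mathrm{Bin}(n,\frac12)$, and $\gen(w,S)=X_w/n-\frac12$. Give $w$ the score $U_w=h(X_w)$, with $h$ and $\kappa$ from Lemma~\ref{lem:score}. Replacing one example changes every score by at most $\kappa$.

\emph{The algorithm.} Before round $t$, the algorithm holds a string $v$ of length $m_{t-1}$, computed from $Y_{<t}$. For $c\in\{0,1\}^{2a_t}$, let $M_c$ be the largest score of a hypothesis that begins with $vc$. The query $f_t$ has coordinates
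$$f_{t,c}=\sqrt{8/a_t}\,\max\Big\{0,\;M_c-\max_{c'\ne c}M_{c'}\Big\}.$$
The algorithm releases $Y_t=f_t+N_t$ and appends to $v$ the index of the largest coordinate of $Y_t$. The string held after round $T$ is $W$.

At most one coordinate of $f_t$ is nonzero. Replacing one example therefore changes at most two coordinates, each by at most $2\kappa\sqrt{8/a_t}$. We may thus take $\Delta_t^2=64\kappa^2/a_t$, and by \eqref{eq:J},
$$\frac12\sum_t\Delta_t^2\le\frac{64\kappa^2}b=\frac{2^{14}J}{nb}\le\rho.$$

\emph{A favorable event.} For $w\in\cW$, let $E_w$ be the event that
\begin{enumerate}
\item[(i)] $U_w\ge J+2b$, and
\item[(ii)] for each $t\le T$, every $w'\ne w$ that shares its first $m_{t-1}$ bits with $w$ has $U_{w'}<J+2b-a_t$.
\end{enumerate}
All these thresholds lie in $(0,2J]$. By Lemma~\ref{lem:score}, (i) has probability at least $2^{-J-2b-1}$. Condition (ii) is independent of (i), and fails with probability at most
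$$\sum_t2^{J-m_{t-1}}\,2^{-J-2b+a_t}=\sum_t2^{-a_t}\le\frac12.$$
The case $t=1$ of (ii) shows that the $2^J$ events $E_w$ are disjoint. Their union therefore has probability at least $2^{-2b-2}$.

Fix a sample in $E_w$, and suppose that $v$ is a prefix of $w$ before round $t$. The coordinate of $f_t$ that continues $w$ is then at least $a_t\sqrt{8/a_t}=\sqrt{8a_t}$, and all other coordinates are zero. A $\cN(0,2)$ variable exceeds $\sqrt{8a_t}$ with probability at most $e^{-2a_t}$. So round $t$ appends a wrong block with probability at most $(4/e^2)^{a_t}\le3^{-t}$. Summing over $t$, we have $W=w$ with probability at least $\frac12$.

\emph{Conclusion.} The event $\cO=\{U_W\ge J+2b\}$ thus satisfies $P_{SY}(\cO)\ge2^{-2b-3}\ge2\delta$. Under $P_S\otimes P_Y$, the hypothesis $W$ is independent of the scores, so $\cO$ has probability at most $2^{-J-2b}$. Using $J\ge6$, \eqref{eq:J} and $b\ln2\ge\frac14\ln\frac1\delta$, we obtain
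$$I_\infty^\delta(S;Y)\ge\ln\frac{2^{-2b-4}}{2^{-J-2b}}=(J-4)\ln2\ge\frac{J\ln2}3\ge\frac{2^{-14}}{36}\,n\rho\ln\frac1\delta\ge2^{-20}\,n\rho\ln\frac1\delta.$$
On $\cO$ we also have $h(X_W)-h(\lceil n/2\rceil)\ge J$, and hence $X_W-n/2\ge J/\kappa$. Since $b\ge\frac13\ln\frac1\delta$, \eqref{eq:J} gives
\[\gen(W,S)\ge\frac1{16}\sqrt{\frac Jn}\ge2^{-13}\sqrt{\rho\ln\frac1\delta}.\qedhere\]
\end{proof}

\end{document}
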